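# Multi-criteria knapsack problems with profit functions of the same value range: near-linear time approximation and square-root trimming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knapsack problems are studied in which $n$ projects have $N$ options in total, and every option has a fixed number $D$ of profits from the range $[0,1]$. For $D\ge 3$, all attainable profit vectors are approximated with absolute error $\eta\le 1$ in $\tilde O(N+(n/\eta)^D)$ time. Up to logarithmic factors, this is the worst-case size of the input and the output. Under the Strong Exponential Time Hypothesis, the exponent of $1/\eta$ cannot be lowered even for a single target vector.

A new trimming rule is given for problems with one additional integer resource whose budgets must be met exactly. It applies to additive dynamic programs on acyclic graphs of depth $n$. When the allowed error is an $\varepsilon$ fraction of the range of the total profit, the rule keeps $\tilde O((\sqrt n/\varepsilon)^D)$ states per vertex, while classical rounding keeps order $(n/\varepsilon)^D$. The hidden factor is polylogarithmic in the budget.

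Approximation schemes follow for the makespan on a fixed number $k\ge4$ of identical machines, for restricted shortest paths in acyclic graphs, and for the weighted number of tardy jobs. The last two are weakly polynomial.

**Keywords** Knapsack problem · Multi-criteria optimization · Minkowski sum · Trimming of the state space · FPTAS

**Mathematics Subject Classification** 90C27 · 90C29 · 90C39

## 1 Introduction

Gurevsky et al. (2023) study the distribution of a discrete resource among projects whose success functions have the same value range. They solve the convex case in linear time, using the fact that at most one variable has to lie strictly between its bounds. For arbitrary non-decreasing functions, they derive fully polynomial-time approximation schemes (FPTASes) by rounding and trimming. The concave case, which they leave open, is a classical allocation problem and is polynomially solvable by the method of Frederickson and Johnson (1982).

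Rounding and trimming go back to Ibarra and Kim (1975) and underlie most FPTASes, see Woeginger (2000). Each of the $n$ stages makes an error and the errors add up, so every stage must be $n$ times more accurate than the answer. This factor is paid once for every criterion. We show that it can be removed for separable problems with at least three criteria, all of them approximated. In general additive dynamic programs with an exact budget, it can be reduced to about $\sqrt n$.

Denote $[n]=\{1,\dots,n\}$, and let $D$ be a fixed positive integer. Project $j\in[n]$ has a finite non-empty set $X_j$ of options, and $N=\sum_j|X_j|$. Option $x_j\in X_j$ has a profit vector $f_j(x_j)\in[0,1]^D$ and an integer weight $g_j(x_j)\ge0$. For a solution $x=(x_1,\dots,x_n)$, denote
$$F(x)=\sum_{j\in[n]}f_j(x_j),\qquad G(x)=\sum_{j\in[n]}g_j(x_j).$$
Let $0<\eta\le1$ be given. Inequalities between vectors are understood coordinate-wise. We study two problems.

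**Problem KV**: Find a list of solutions such that, for every solution $x$, some listed $x'$ satisfies
$$\|F(x')-F(x)\|_\infty\le\eta .$$

**Problem KB**: Given integer budgets $0\le B_k\le B$, call $x$ feasible if $\sum_{j\le k}g_j(x_j)\le B_k$ for all $k\in[n]$. Find a list of feasible solutions such that, for every feasible $x$, some listed $x'$ satisfies
$$G(x')\le G(x),\qquad F(x')\ge F(x)-(\eta,\dots,\eta).$$

A listed solution is stored as its value and pointers, from which it can be recovered in $\tilde O(n)$ time. Arithmetic operations and the floor function have unit cost. The notation $\tilde O$ hides factors polylogarithmic in the size parameters and the inverse accuracy. In Sect. 3, it also hides factors polylogarithmic in the largest budget and cost.

In the problem KV, a coordinate may measure success, risk or the normalized use of a resource. For example, one scan of the list solves the non-linear knapsack problem with $D-1$ resources, losing at most $\eta$ in profit and exceeding each capacity by at most $\eta$. In the problem KB, the budgets are hard. Taking $D=1$, $g_j(x_j)=x_j$ and equal budgets gives the problem K1 of Gurevsky et al. (2023) with absolute error $\eta$.

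Their implicit input model is also covered. Let $X_j=\{0,\dots,d_j\}$, let $g_j$ and all coordinates of $f_j$ be non-decreasing, and let the least argument at which a coordinate reaches a given level be computable in constant time. Keep only these arguments for the levels that are multiples of $\eta/n$. Replacing each $x_j$ by the largest kept value not exceeding it increases no weight and changes each coordinate of $F$ by at most $\eta$. After halving $\eta$, we may therefore assume $N=O(n^2/\eta)$ in that model.

Rounding all profits to multiples of $\eta/n$ solves both problems in $O(N(n^2/\eta)^D)$ time. A multiplicative version of this method is used for multi-objective knapsack problems by Erlebach et al. (2002). For the problem KV, one can instead merge the projects along a binary tree, as in Chan (2018), and use the fast Fourier transform at each node. This takes $\tilde O(N+n(n/\eta)^D)$ time. We are not aware of a better bound for arbitrary option sets and $D\ge3$.

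Much more is known for 0-1 items in dimensions one and two. Partition has a near-linear time FPTAS (Chen et al. 2024b). The 0-1 knapsack problem has a near-quadratic one (Chen et al. 2024a; Mao 2024), and its approximation reduces to $(\min,+)$-convolution (Chen et al. 2026). Chen et al. (2025) treat the version with a relaxed capacity, and Brinkop et al. (2026) treat integer programs with several relaxed constraints. Two hard capacities exclude an FPTAS unless P = NP (Magazine and Chern 1984).

In Sect. 2, the problem KV is solved in $\tilde O(N+(n/\eta)^D)$ time for $D\ge3$, and matching lower bounds are proved. In Sect. 3, the new trimming rule is presented. It solves the problem KB in $\tilde O(Nn^{\alpha}(n^{3/2}/\eta)^D)$ time for any fixed $\alpha>0$. When the input numbers have polylogarithmically many bits, it also improves two classical bounds by a factor of about $\sqrt n$. These are $O(mn/\varepsilon)$ for restricted shortest paths in acyclic graphs (Hassin 1992; Ergun et al. 2002) and $\tilde O(n^2/\varepsilon)$ for the weighted number of tardy jobs (Gens and Levner 1981). Ashvinkumar et al. (2025) obtain faster path algorithms by relaxing both the cost and the budget, whereas our budget is exact.

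Several ingredients are borrowed. Sparsification without accumulation of errors was introduced on the line by Bringmann and Nakos (2021) and extended to planar profit functions, through convex hulls, by Mao (2024). Selecting nearest points to a net of outside points is the method of Dudley (1974) and Bronshtein and Ivanov (1975). Exponential penalties are standard in packing algorithms (Plotkin et al. 1995), and approximate convex Pareto sets are studied by Diakonikolas and Yannakakis (2008). The new steps are the merging procedure of Lemma 3 and the use of Lemma 4 as a trimming rule.

We use three published results. Below, $|\cdot|$ is the Euclidean norm when applied to a vector, and $P+P'=\{a+b\mid a\in P,\ b\in P'\}$.

**Fact 1** (kernels) *Let $k\ge2$ be fixed, $P\subset[0,1]^k$ be finite and non-empty, and $0<\gamma<1$. There is a subset $Q\subseteq P$ of size $O(\gamma^{-(k-1)/2})$ such that*
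$$\max_{z\in Q}\langle\mu,z\rangle\ge\max_{z\in P}\langle\mu,z\rangle-\gamma\|\mu\|_1\quad\text{for all }\mu\in\mathbb R^k .$$
*It can be found in $O(|P|+\gamma^{-(k-3/2)})$ time (Chan 2006), and in $O(|P|\log\frac1\gamma+\gamma^{-(k-1)/2-\alpha})$ time for any fixed $\alpha>0$ (Arya et al. 2017).*

These papers preserve every directional width within the factor $1-\gamma$. This implies the stated form, because $\langle\mu,z\rangle$ varies by at most $\|\mu\|_1$ on the unit cube.

**Fact 2** (Shapley–Folkman lemma, see Starr 1969) *Let $T_1,\dots,T_m\subset\mathbb R^D$. Every point of $\sum_k\operatorname{conv}T_k$ can be written as $\sum_ky_k$, where $y_k\in\operatorname{conv}T_k$ for all $k$, and $y_k\in T_k$ for all but at most $D$ indices.*

**Fact 3** (sumsets with witnesses, see Alon and Naor 1996; Aumann et al. 2011) *For $P,P'\subseteq\{0,\dots,u\}$, the set $P+P'$ and one representation of each of its elements can be computed in $\tilde O(u)$ time.*

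Fact 3 extends to subsets of a box with $u$ lattice points in a fixed dimension, by reading coordinates as digits in a mixed radix.

## 2 Approximation of all profit vectors

In this section, it is assumed that $D\ge2$, except in Theorem 2. The set of attainable vectors is $A_1+\dots+A_n$, where $A_j=f_j(X_j)$. We add these sets along a binary tree and keep only a sample of each partial sum.

### 2.1 Samples

Let $P\subset\mathbb R^D$ be finite and non-empty. Call $Q\subseteq P$ an *$(r,\delta)$-sample* of $P$ if, for every $z\in P$ and every unit vector $\mu$, there is $z'\in Q$ with
$$|z'-z|\le r\quad\text{and}\quad\langle\mu,z'-z\rangle\ge-\delta .$$
Only the second parameter accumulates under addition. Here Fact 2 plays the role of the single intermediate variable in the convex case of Gurevsky et al. (2023).

**Lemma 1** *If $Q_k$ is an $(r,\delta)$-sample of $P_k$ for $k\in[m]$, then every point of $\sum_kP_k$ is within distance $m\delta+2Dr$ of $\sum_kQ_k$.*

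**Proof** Take $z_k\in P_k$. Let $T_k$ be the non-empty set of points of $Q_k$ within distance $r$ of $z_k$, and let $y_k$ be the point of $\operatorname{conv}T_k$ nearest to $z_k$.

Suppose that $|z_k-y_k|>\delta$, and set $\mu=(z_k-y_k)/|z_k-y_k|$. Then $\langle\mu,z'-z_k\rangle\le-|z_k-y_k|<-\delta$ for all $z'\in T_k$, which contradicts the definition of a sample. Hence, $|\sum_kz_k-\sum_ky_k|\le m\delta$.

Rewrite $\sum_ky_k$ by Fact 2, and replace each exceptional summand by any point of its set $T_k$. At most $D$ summands move, each by at most $2r$. □

The next two lemmas use a radius $\rho>0$, a side length $W\ge\rho$ and an integer $q\ge2$. Denote
$$h=\rho/q,\qquad\delta=\rho/q^2 .$$
Thus, $h^2=\rho\delta$, $h\le\rho/2$ and $\delta\le\rho/4$.

**Lemma 2** *For $P\subset[0,W]^D$, a $(D\rho,D\delta)$-sample of size $O((W/\rho)^Dq^{D-1})$ can be computed in $\tilde O(|P|+(W/\rho)^Dq^{2D-3})$ time.*

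**Proof** Partition the cube into $O((W/\rho)^D)$ cells of side $\rho$. Rescale each non-empty cell to the unit cube, and apply the first algorithm of Fact 1 with $\gamma=q^{-2}$. A cell has diameter at most $D\rho$. In a unit direction $\mu$, the loss is at most $\rho\gamma\|\mu\|_1\le D\delta$. □

### 2.2 Addition of two sets

Rounding to a grid of step $\delta$ and applying Fact 3 would take $\tilde O((W/\rho)^Dq^{2D})$ time. We use a grid of step about $h$ instead, and record a single distance with accuracy $\delta$.

**Lemma 3** *For $P,P'\subset[0,W]^D$, a $(6\rho,5\delta)$-sample of $P+P'$ of size $O((W/\rho)^Dq^D)$, with a representation of each of its points, can be computed in time*
$$\tilde O\big((|P|+|P'|)\,q^{D-1}+(W/\rho)^Dq^{D+1}\big).$$

**Proof** Let $\Gamma=(h/D)\mathbb Z^D$. Every point of $\mathbb R^D$ is within distance $h/2$ of $\Gamma$. Define
$$\hat P=\Big\{\big(y,\lceil|y-a|/\delta\rceil\big)\ \Big|\ a\in P,\ y\in\Gamma,\ \rho-h\le|y-a|\le\rho+h\Big\},$$
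and store with each pair one point $a$ that generates it. Define $\hat P'$ in the same way, and compute $\hat P+\hat P'$ with witnesses.

For every $y$ that occurs as a first component in $\hat P+\hat P'$, let $k(y)$ be the least second component that occurs with it. The witness of $(y,k(y))$ gives a point of $P$ and a point of $P'$. Denote their sum by $z(y)$. By the triangle inequality,
$$|y-z(y)|\le\delta\,k(y).\tag{1}$$
The output is the set of all points $z(y)$.

We first evaluate the running time. The shell around a point $a$ contains $O(q^{D-1})$ points of $\Gamma$, by comparison of volumes. It meets $O(q^{D-1})$ grid lines parallel to the first axis, each in at most two intervals. Hence, its grid points and their rounded distances can be listed in $\tilde O(q^{D-1})$ time by bisection. The first components range over a box with $O((W/\rho)^Dq^D)$ grid points, and the second components lie between $q^2-q$ and $q^2+q$. Fact 3 gives the stated time, and the size bound follows as well.

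It remains to verify the sample property. Take $z=a+b$ with $a\in P$ and $b\in P'$, and take a unit vector $\mu$. Choose
$$y=z+2\rho\mu+e\in\Gamma,\qquad|e|\le h/2,$$
and put $v=(y-z)/2$. Then $\big||v|-\rho\big|\le h/4$.

Next, choose $y_1=a+v+e_1\in\Gamma$ with $|e_1|\le h/2$. The point $y_2=y-y_1=b+v-e_1$ also belongs to $\Gamma$. Both $|v+e_1|$ and $|v-e_1|$ differ from $\rho$ by less than $h$. Therefore, $y_1$ lies in the shell of $a$, and $y_2$ lies in the shell of $b$. Moreover,
$$|v+e_1|+|v-e_1|\le2\sqrt{|v|^2+|e_1|^2}\le2|v|+\frac{|e_1|^2}{|v|}\le2|v|+\delta .$$
The two roundings add at most $2\delta$, so $\delta k(y)\le2|v|+3\delta$. For $u=z(y)-z$, relation (1) now gives
$$|2v-u|\le2|v|+3\delta .\tag{2}$$

Since $2|v|\le9\rho/4$ and $\delta\le\rho/4$, we obtain $|u|\le4|v|+3\delta\le6\rho$. Squaring (2) yields
$$|u|^2-2\langle2v,u\rangle\le12\delta|v|+9\delta^2\le16\rho\delta .$$
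Substituting $2v=2\rho\mu+e$, we deduce that
$$4\rho\langle\mu,u\rangle\ge|u|^2-2\langle e,u\rangle-16\rho\delta\ge-|e|^2-16\rho\delta\ge-17\rho\delta .$$
Thus, $\langle\mu,u\rangle\ge-5\delta$. □

### 2.3 Problem KV

We allow unequal ranges, because Corollary 1 needs them. The problem KV is the case $r_1=\dots=r_n=1$.

**Theorem 1** *Let $D\ge3$ be fixed and $0<\eta\le1$. Let $A_j\subset[0,r_j]^D$, $j\in[n]$, be finite non-empty sets of total size $N$, where $r_j\ge1$, and let $S=\sum_jr_j$. In $\tilde O(N+(S/\eta)^D)$ time, one can compute a set $Z\subseteq A_1+\dots+A_n$ such that every point of $A_1+\dots+A_n$ is within distance $\eta$ of $Z$. A representation of any point of $Z$ can be recovered in $\tilde O(n)$ time. In particular, the problem* KV *can be solved in $\tilde O(N+(n/\eta)^D)$ time.*

**Proof** Set
$$t=\lceil\log_2(2S)\rceil,\qquad\rho=\frac{\eta}{20D^2t},\qquad l_j=\lceil\log_2r_j\rceil\le t-1 .$$
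The family $\mathcal F_l$ of level $l$ consists of the sets $A_j$ with $l_j=l$ and the sets passed on from level $l-1$.

**Algorithm SUM.** For $l=0,1,\dots,t-1$, set $W=2^l$, $M=2^{t-l}$ and $q=\lceil\sqrt M\rceil$, and perform the following steps.

1. Replace every set of $\mathcal F_l$ by its sample from Lemma 2.
2. Arrange the samples in pairs, adding the set $\{0\}$ if their number is odd.
3. Apply Lemma 3 to every pair, and pass the results on to level $l+1$.

By induction, every set of $\mathcal F_l$ lies in $[0,2^l]^D$, and
$$|\mathcal F_l|=\Big\lceil2^{-l}\sum_{j:\,l_j\le l}2^{l_j}\Big\rceil\le2^{t-l},$$
because $\sum_j2^{l_j}<2S\le2^t$. Hence, $\mathcal F_t$ consists of one set, which is the output $Z$. Representations are recovered by following the witnesses down the tree.

Let us evaluate the error. Denote by $\Sigma_l$ the sum of all sets of $\mathcal F_l$ and all sets $A_j$ with $l_j>l$. Then $\Sigma_0=A_1+\dots+A_n$, $\Sigma_t=Z$ and $\Sigma_{l+1}\subseteq\Sigma_l$. Level $l$ has at most $M$ sets, and $M\delta\le\rho$. Apply Lemma 1 to Step 1 and then to Step 3. Every point of $\Sigma_l$ is within distance
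$$(D\rho+2D^2\rho)+(5\rho+12D\rho)\le20D^2\rho=\eta/t$$
of $\Sigma_{l+1}$. Therefore, the total error is at most $\eta$.

Let us evaluate the running time of level $l$. Since $W\le4S/M$, we have
$$K:=M(W/\rho)^D=O\big((S/\rho)^DM^{1-D}\big).$$
The sets passed on from level $l-1$ contain $O(Kq^D)$ points in total. Apart from reading the input sets of this level, Step 1 takes $\tilde O(K(q^D+q^{2D-3}))$ time and leaves $O(Kq^{D-1})$ points. Step 3 then takes $\tilde O(K(q^{2D-2}+q^{D+1}))$ time.

For $D\ge3$, every exponent of $q$ in these bounds is at most $2D-2$, and $q^{2D-2}=O(M^{D-1})$. Thus, each level takes $\tilde O((S/\rho)^D)$ time. Reading the input sets takes $\tilde O(N)$ time over all levels. □

**Remark 1** For $D=2$, the term $q^{D+1}$ dominates, and the same proof gives the running time $\tilde O(N+S^{5/2}/\eta^2)$.

Chen et al. (2024b) approximate the makespan on two identical machines in $\tilde O(n+1/\varepsilon)$ time. Theorem 1 gives the analogous bound for four or more machines.

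**Corollary 1** *For every fixed $k\ge4$, minimizing the makespan of $n$ jobs on $k$ identical machines admits an FPTAS with running time $\tilde O(n+\varepsilon^{-(k-1)})$.*

**Proof** Let $T$ be the total processing time, and set $u=\varepsilon T/(k(k+1))$. Greedily join the jobs shorter than $u$ into blocks with lengths in $[u,2u)$, and at most one shorter block.

This increases the optimal makespan by at most $2u$. Indeed, place the blocks consecutively on a line. Cut the line into $k$ intervals whose lengths are the loads of short jobs in an optimal schedule. Assign each block to the machine whose interval contains its left end.

For each long job or block of length $p$, take the set $\{0,(p/u)e_1,\dots,(p/u)e_{k-1}\}$, where $e_i$ are the unit vectors, with range $\max\{1,p/u\}$. Then $S$ and $N$ are $O(1/\varepsilon)$. Apply Theorem 1 with $D=k-1$ and $\eta=1$.

The first $k-1$ loads of any schedule of the long jobs and blocks are reproduced within $u$ each, and hence the last load within $(k-1)u$. The best listed schedule exceeds the optimum by at most $(k+1)u=\varepsilon T/k$, and the optimum is at least $T/k$. □

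### 2.4 Lower bounds

Abboud et al. (2022) prove the following under the Strong Exponential Time Hypothesis (SETH). For every $\beta>0$, there is $\sigma>0$ such that Subset Sum with $n$ numbers and target $T$ cannot be solved in $O(T^{1-\beta}2^{\sigma n})$ time.

**Theorem 2** *Let $D\ge1$ be fixed.*

1. *For all $n$ and $\eta\le1/3$, there is an instance of* KV *with $N=O(n/\eta^D)$ for which every valid list has $\Omega((n/\eta)^D)$ members.*
2. *Assume SETH, and fix $c>0$ and $0<\beta<D$. No algorithm with running time $O(N^c/\eta^{D-\beta})$ can distinguish, for a given vector $b$, the case in which $F(x)=b$ for some $x$ from the case in which $\|F(x)-b\|_\infty>\eta$ for all $x$.*

**Proof** For the first statement, let $k=\lfloor1/(3\eta)\rfloor$, and give every project the profit vectors $\{0,1/k,\dots,1\}^D$. There are $(nk+1)^D$ attainable vectors. Any two of them differ by more than $2\eta$ in some coordinate, so no listed solution serves two of them.

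For the second statement, take positive integers $a_1,\dots,a_n\le T$. Let $k$ be the least integer with $k^D>T$. Give project $j$ two options: the zero vector, and the vector of the $D$ base-$k$ digits of $a_j$ divided by $k$.

A subset has sum $T$ if and only if the sum $y$ of its digit vectors satisfies $\sum_iy_ik^{i-1}=T$. Here $0\le y_i<nk$, and $y_1,\dots,y_{i-1}$ determine $y_i$ modulo $k$. Hence, there are at most $n^D$ candidates $y$.

Test each target $b=y/k$ with $\eta=1/(2k)$. One of the two cases always holds, since all coordinates are multiples of $1/k$. The total time would be $n^{O(1)}T^{1-\beta/D}$, which contradicts the cited bound. □

Theorem 2 concerns two-sided approximation. It does not exclude faster algorithms for the weaker task of approximating only the non-dominated vectors.

## 3 Hard budgets

In this section, $D\ge1$ is any fixed integer. Separability is not needed, so we formulate the problem on a graph.

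**Generic problem KG**: An acyclic directed multigraph with $m$ arcs and a source $s$ is given, in which every path has at most $n$ arcs. Arc $e$ has an integer weight $w(e)\ge0$ and a profit vector $p(e)\in\mathbb R^D$, both additive along paths. Vertex $v$ has an integer budget $0\le B_v\le B$.

A path from $s$ is *feasible* if the weight of each of its prefixes is at most the budget of the last vertex of that prefix. A number $U>0$ is given such that no profit of a feasible path exceeds $U$. A feasible path is *relevant* if all profits of all its prefixes are at least $-U$.

Given $0<\varepsilon\le1$, find for each vertex $v$ a list of feasible paths from $s$ to $v$ such that, for every relevant path $P$ to $v$, some listed path $P'$ satisfies
$$w(P')\le w(P),\qquad p(P')\ge p(P)-(\varepsilon U,\dots,\varepsilon U).$$

The *state* of a path is the pair $(w,p)$ of its weight and profit vector. Denote
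$$L=\lceil\log_2(4D(B+1))\rceil,\qquad\kappa=\frac{L}{\varepsilon U},\qquad\theta=\frac1{2n}.$$

### 3.1 Trimming rule

For $c\in\mathbb R^D$ with positive coordinates, define the penalty
$$\Phi_c(p)=\sum_{i\in[D]}c_i\exp(-\kappa p_i).$$
Appending an arc only rescales the coefficients $c_i$, so this family of penalties is closed under the transitions of the dynamic program. Furthermore, $w+\Phi_c(p)$ is linear in $w$ and the numbers $\exp(-\kappa p_i)$. It is therefore enough to keep approximate convex hulls in these coordinates.

**Lemma 4** *Let $X$ be a finite set of states with $w\in\{0,\dots,B\}$ and $p\in[-2U,U]^D$. There is a subset $Y\subseteq X$ of size $O(H)$, where*
$$H=L^{D+1}(\sqrt n/\varepsilon)^D,$$
*such that, for every $(w,p)\in X$ and every positive $c$, some $(w',p')\in Y$ satisfies*
$$w'+(1-\theta)\Phi_c(p')\le w+\Phi_c(p).\tag{3}$$
*It can be found in $\tilde O(|X|+Hn^\alpha)$ time for any fixed $\alpha>0$. If $D=1$, one can take $\alpha=0$.*

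**Proof** Partition the profit space into $O((L/\varepsilon)^D)$ cells of side $1/\kappa$. Consider a non-empty cell with lower corner $a$, and let $w_0$ be the least weight of a state in it.

Divide the states of the cell into $O(L)$ classes. Class $0$ contains the states with $w=w_0$. Class $k\ge1$ contains those with $2^{k-1}\le w-w_0<2^k$. Map each state of class $k$ to the point
$$\Big(\frac{w-w_0}{2^k},\ \exp(-\kappa(p_1-a_1)),\ \dots,\ \exp(-\kappa(p_D-a_D))\Big)\in[0,1]^{D+1}.$$
In each non-empty class, keep a kernel from Fact 1 with $\gamma=\theta/9$. It has $O(n^{D/2})$ states. The size and time bounds follow, using the first algorithm of Fact 1 for $D=1$ and the second one otherwise.

Exact exponentials are not required. It suffices to compute the coordinates within $\gamma/3$, by $O(\log(2n))$ terms of the Taylor series, and to use the kernel parameter $\gamma/3$.

We now prove (3) for a state $(w,p)$ of class $k$. Every profit vector $p'$ in the cell satisfies
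$$\Phi_c(a)/3\le\Phi_c(p')\le\Phi_c(a).$$
Consider two cases: 1) $w-w_0\ge\Phi_c(a)$, and 2) $w-w_0<\Phi_c(a)$.

In the case 1), take any kept state $(w_0,p')$ of class $0$. Then $w_0+\Phi_c(p')\le w_0+\Phi_c(a)\le w$, which implies (3).

In the case 2), define $\mu=(\mu_0,\mu_1,\dots,\mu_D)$ by $\mu_i=c_i\exp(-\kappa a_i)$ for $i\in[D]$, with $\mu_0=2^k$ if $k\ge1$ and $\mu_0=0$ if $k=0$. On this class, the weight plus the penalty of a state equals $w_0$ plus the scalar product of $\mu$ with its image. Since $\mu_0\le2(w-w_0)<2\Phi_c(a)$, we have $\|\mu\|_1\le3\Phi_c(a)$. Fact 1, applied to the direction $-\mu$, gives a kept state with
$$w'+\Phi_c(p')\le w+\Phi_c(p)+3\gamma\Phi_c(a)\le w+\Phi_c(p)+\theta\,\Phi_c(p').$$
This is (3). □

### 3.2 Generic approximation scheme

**Algorithm TRIM.** The list of $s$ consists of the state $(0,0)$. Process the other vertices in topological order. At vertex $v$, perform the following steps.

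1. For each arc entering $v$, extend all states in the list of its tail by this arc.
2. Delete the states with $w>B_v$ or with some profit below $-2U$.
3. Replace the remaining set by its subset from Lemma 4, storing a predecessor pointer with each state.

**Theorem 3** *For any fixed $D\ge1$ and $\alpha>0$, algorithm* TRIM *solves the problem* KG*. It keeps $O(L^{D+1}(\sqrt n/\varepsilon)^D)$ states per vertex and runs in $\tilde O(mn^\alpha(\sqrt n/\varepsilon)^D)$ time. If $D=1$, one can take $\alpha=0$.*

**Proof** Every state that survives Step 2 belongs to a feasible path. Its profit vector therefore lies in $[-2U,U]^D$, and Lemma 4 applies. Each arc generates $O(H)$ states, and at most $m$ vertices have an entering arc. This gives the bounds on the list size and the running time.

Fix a relevant path. Let $v_t$ be its vertex after $t$ arcs, and let $(w^t,p^t)$ be the state of the corresponding prefix. Denote $\beta_t=(1-\theta)^t/(2D)$. By Bernoulli's inequality, $\beta_t\ge1/(4D)$ for $t\le n$.

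Suppose that a state $(w,p)$ satisfies
$$w+\beta\sum_{i\in[D]}\exp\big(\kappa(p^t_i-p_i)\big)\le w^t+\frac12\tag{4}$$
for some $\beta\ge1/(4D)$. The weights are integers, so $w\le w^t$. Since $w\ge0$ and $w^t\le B$, each exponential in (4) is at most $4D(B+1)$. Hence, $\kappa(p_i^t-p_i)\le L$. Thus, (4) implies
$$w\le w^t,\qquad p_i\ge p_i^t-\varepsilon U,\quad i\in[D].\tag{5}$$

We show by induction that the list of $v_t$ contains a state satisfying (4) with $\beta=\beta_t$. For $t=0$, the state $(0,0)$ satisfies it with equality.

Take such a state at $v_{t-1}$, and extend it by the $t$-th arc of the path. Both weights increase by the same amount, and the profit differences do not change. Therefore, the extended state satisfies (4) for the index $t$ with $\beta=\beta_{t-1}$.

By (5), its weight is at most $w^t\le B_{v_t}$, and its profits are at least $-U-\varepsilon U\ge-2U$. It survives Step 2. Apply (3) to it with $c_i=\beta_{t-1}\exp(\kappa p_i^t)$. We obtain a kept state that satisfies (4) with $\beta=(1-\theta)\beta_{t-1}=\beta_t$, which completes the induction.

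At the last vertex of the path, (5) is the required guarantee. □

A single trimming step may replace a state by a heavier one. Relation (4) ensures that the added weight never exceeds the weight saved at earlier steps.

### 3.3 Special cases

**Corollary 2** *For any fixed $D\ge1$ and $\alpha>0$, the problem* KB *can be solved in $\tilde O(Nn^\alpha(n^{3/2}/\eta)^D)$ time. If $D=1$, one can take $\alpha=0$.*

**Proof** Use the vertices $0,1,\dots,n$, with source $0$ and budget $B_j$ at vertex $j\in[n]$. For each option of project $j$, introduce an arc from $j-1$ to $j$ with the weight and profit vector of this option. Apply Theorem 3 with $U=n$ and $\varepsilon=\eta/n$. □

**Corollary 3** *Let all data be non-negative integers, and let $\tilde O$ hide factors polylogarithmic in the largest of them.*

1. *The problem of finding a cheapest path of weight at most $B$ between two given vertices of an acyclic graph with $n$ vertices and $m$ arcs admits an FPTAS with running time $\tilde O(m\sqrt n/\varepsilon)$.*
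2. *The problem of minimizing the weighted number of tardy jobs among $n$ jobs on a single machine admits an FPTAS with running time $\tilde O(n^{3/2}/\varepsilon)$.*

*The weight bound and the due dates are not relaxed.*

**Proof** For the first problem, we may assume that there are no isolated vertices. Let the profit of an arc be minus its cost, and give every vertex the budget $B$. Run algorithm TRIM with accuracy $\varepsilon/2$ for $U=1,2,4,\dots$, until $U$ reaches the sum of all costs. Return the cheapest path found to the destination.

Let $C^*$ be the optimal cost, and consider the least tested value $U\ge C^*$. An optimal path is relevant for this value, so the returned cost is at most $C^*+\varepsilon U/2$. If $C^*\ge1$, then $U<2C^*$, and the cost is at most $(1+\varepsilon)C^*$. If $C^*=0$, then $U=1$, and the returned cost is zero by integrality. The same argument applies when the budgets depend on the vertices.

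For the second problem, number the jobs in non-decreasing order of their due dates. A set of jobs can be completed on time if and only if it is completed on time in this order. Join vertex $j-1$ to vertex $j$ by two arcs. One has the processing time of job $j$ as its weight and zero cost. The other has zero weight and the tardiness penalty of job $j$ as its cost. Let the budget of vertex $j$ be the due date of job $j$.

Since the due dates are non-decreasing, feasible paths from $0$ to $n$ correspond exactly to the sets of jobs that can be completed on time. The graph has $2n$ arcs. □

## 4 Conclusions and suggestions for future research

For a fixed number $D$ of criteria, this paper establishes:

- an $\tilde O(N+(n/\eta)^D)$ time algorithm that approximates all attainable profit vectors with absolute error $\eta\le1$, provided that $D\ge3$ and all profits lie in $[0,1]$,
- a matching bound on the output size for $\eta\le1/3$ and, under SETH, optimality of the exponent of $1/\eta$ for a single target vector,
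- a trimming rule for additive dynamic programs on acyclic graphs that meets the budgets of one integer resource exactly and keeps $O(L^{D+1}(\sqrt n/\varepsilon)^D)$ states per vertex, where $L=O(\log(B+2))$,
- an $\tilde O(n+\varepsilon^{-(k-1)})$ time FPTAS for the makespan on a fixed number $k\ge4$ of identical machines, and
- weakly polynomial FPTASes with running times $\tilde O(m\sqrt n/\varepsilon)$ for restricted shortest paths in acyclic graphs and $\tilde O(n^{3/2}/\varepsilon)$ for the weighted number of tardy jobs.

We do not know whether Theorem 1 holds for arbitrary option sets when $D\le2$. It would also be interesting to determine whether the factor $\sqrt n$ per criterion is necessary for trimming, and whether Theorem 3 extends to graphs with cycles within the same time bound.
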